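# Clone counts of dividing cells identify the differentiation map of a hidden birth–death–jump process

Claude

*Autonomous unpublished manuscript*

**A static barcode reports how many cells of each terminal type descend from one labeled cell, but not which states they passed through. We ask whether such counts, taken at one harvest, determine the differentiation map: the graph recording which progenitor potencies exist and which give rise to which. We prove that they do when cells independently divide, die, and jump between states. We assume that all states, including the counted ones, divide at rates bounded away from zero, that daughters start in their mother's state, and that each counted type is a single terminal state. Rates must be bounded and analytic in time, with a fixed set of allowed transitions, and labeling must end before the harvest. The map need not be a tree, and no exceptional rate values are excluded. Progenitors may form an unobserved continuum, and labeling times, founder states, and capture efficiencies may all be unknown. Given quantitative bounds on the rates and on the strength of each route, the number of clones needed has a finite, though nonexplicit, bound independent of the hidden state space. Without such bounds, no fixed order of clonal moments identifies the map.**

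clonal barcodes | branching processes | identifiability | convergent differentiation

Lineage tracing aims to learn the order in which cells give up their developmental options. The answer can be drawn as a graph. Each vertex is a potency, meaning the set of terminal types that a progenitor can still produce, and each edge is a loss of potency that some cells undergo. Following Sashittal et al. (1), we call this graph a differentiation map. It is a tree in the textbook picture, but convergent routes to one cell type make it a more general network.

Weinreb and Klein (2) showed that a single round of barcoding can reveal a hierarchy. In their model, cells pass down a tree in discrete steps. If sisters choose their fates independently, the normalized covariances of terminal counts determine the tree. They also described the effect of one cross-tree transition. Arbitrary topologies, self-renewal, labeling at several stages, and continuous progenitor states were left open, and their simulations showed that self-renewal or a few cross-tree transitions can defeat the method. It remained unclear whether these complications destroy the information in clones or only hide it from covariances.

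Other work uses parametric models or richer data. Perié et al. (3) fit networks of potency loss to barcodes, and Xu et al. (4) fit compartment models to time series of clonal correlations. Recent methods infer progenitors or convergent routes from resolved lineage trees (1, 5, 6), and kin correlations constrain state dynamics when the pedigree is known (7). Identifiability theory has also concentrated on trees. A finite-type pure-birth model is generically identifiable from a timed genealogy (8). Time-dependent birth and death rates are not identifiable from a reconstructed genealogy (9), although information on hidden births restores identifiability (10). We know of no earlier guarantee for an unknown network over an unrestricted hidden state space.

Here we prove such a guarantee from terminal counts alone, in a continuous-time model where every state divides and daughters inherit their mother's state. The model allows all four complications left open in ref. 2 at once. We then show that under quantitative bounds the number of clones needed is independent of the number of hidden states, and that without those bounds no fixed order of moments suffices.

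> **Significance**
>
> Cells that share a barcode may have reached their final types by many routes, and variation among unseen progenitors can imitate the correlations produced by a branch point. We show that, in a broad class of models of independently dividing cells, this imitation is never exact. Tissues with different routes of fate restriction have different distributions of clones, even when the progenitors are never observed and the clones are labeled at unknown times.

## Results

**Generative Model with Hidden Progenitors.** Let $t\in[0,1]$ denote time *before* harvest. Cell states form an arbitrary measurable space $S$. It contains $m$ distinguished measurable points $[m]=\{1,\dots,m\}$, the terminal types. All other states are hidden.

Cells behave independently. A cell in state $x$ divides into two cells in state $x$ at rate $\beta_t(x)$, dies at rate $\delta_t(x)$, and jumps to a new state according to a finite kernel $k_t(x,dx')$. Terminal types do not jump.

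At harvest, each cell of type $j$ is counted independently with probability $c_j>0$. Hidden cells are not counted. Each barcode marks one founder, whose labeling time and state have an arbitrary joint law $\pi$ on $[t_0,1]\times S$, for some $t_0>0$. The resulting counts are $X=(X_1,\dots,X_m)$. Empty clones are invisible, so the *clone law* is the law of $X$ given $X\ne0$.

Write $k=k_0$ and $N=\sum_{n\ge0}k^n/n!$. Let $\nu$ be the law of the founder's state, and put $\bar\nu=\nu N$. Thus $\bar\nu$ gives positive mass exactly to the sets of states that labeled cells can visit. Throughout, a *model* satisfies four conditions.

- **(A1)** $\inf_{t,x}\beta_t(x)>0$, terminal types included.
- **(A2)** $\beta_t,\delta_t,k_t$ are bounded and real-analytic in $t$ on a neighborhood of $[0,1]$. The norm is the supremum over $x$, with total variation for kernels.
- **(A3)** $K_0^{-1}k\le k_t\le K_0k$ on $[0,1]$ for some constant $K_0$.
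- **(A4)** $\bar\nu(\{j\})>0$ for every terminal type $j$.

Conditions (A2) and (A3) are automatic for finitely many states with constant rates. Hidden states can encode heritable fate bias, position on a continuous landscape, or commitment that has not yet become visible. Sisters can therefore have strongly correlated fates.

**The Differentiation Map.** The *potency* of a state is
$$P(x)=\{j:N(x,\{j\})>0\}.$$
Let $S_P$ be the set of states with potency $P$. The vertices of the *differentiation map* are the nonempty sets $P$ with $\bar\nu(S_P)>0$. For distinct nonempty $P,Q$, there is an edge $P\to Q$ when
$$F(P,Q)=\int_{S_P}\bar\nu(dx)\,k(x,S_Q)>0.$$

Almost every jump preserves or reduces potency, so an edge has $Q\subsetneq P$. Every singleton is a vertex. Every vertex $P$ has a directed path to $\{j\}$ for each $j\in P$. Motion within a potency class is unrestricted and may be reversible.

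**Clone Counts Determine the Map.** The main result compares any two models with the same terminal types. Their hidden state spaces, rates, founder laws, and capture probabilities may all differ.

**Theorem 1.** *If two models satisfying (A1)–(A4) have the same clone law, they have the same differentiation map.*

For example, ref. 2 found evidence that monocytes arise through both a neutrophil–monocyte progenitor and a dendritic–monocyte progenitor. A competing explanation is one tripotent population with a continuum of heritable biases. Under our assumptions, no choice of biases and rates makes these explanations agree exactly.

The next three sections describe the argument. Full proofs are in the *SI Appendix*.

**The Generating Function.** For a cell in state $x$ at time $t$, let $p(t,x)=1-\mathbb E_{t,x}\prod_j(1-w_j)^{X_j}$. The backward equation is
$$p'=\beta(p-p^2)-\delta p+k_tp-k_t(x,S)\,p.$$
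With $y=\beta p$, it becomes
$$y'=-y^2+a_ty+A_ty,\qquad y(0)=\sum_j\kappa_jw_j\mathbf 1_{\{j\}}.\tag{1}$$
Here $\kappa_j=\beta_0(j)c_j$ and
$$a_t=\frac{\beta_t'}{\beta_t}+\beta_t-\delta_t-k_t(\cdot,S),\qquad A_t(x,dx')=\frac{\beta_t(x)}{\beta_t(x')}\,k_t(x,dx').$$
Knowing the clone law is equivalent to knowing, for $w\in[0,1]^m$,
$$\Phi(w)=1-\mathbb E\Big[\prod_j(1-w_j)^{X_j}\,\Big|\,X\ne0\Big]=\int y\,d\mu,\qquad \mu(dt,dx)=\frac{\pi(dt,dx)}{\beta_t(x)\Pr(X\ne0)}.$$

**Restarting a Lineage by Analytic Continuation.** At a terminal type, Eq. 1 can be solved explicitly. Put $\zeta=-1/w_j$. Then
$$y(t,j)=\frac{\chi_j'(t)}{\chi_j(t)-\zeta},\qquad \chi_j(t)=\kappa_j\int_0^t\exp\Big(\int_0^r a_s(j)\,ds\Big)dr.\tag{2}$$
This has a pole at $\tau_j=\chi_j^{-1}(\zeta)$. Winding $\zeta$ around zero winds the path of integration around the pole. Each turn adds an imaginary impulse to the states that feed type $j$.

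We prove that, as the number of turns grows, the solution converges to one in which *every state that can produce $j$* starts afresh from $y=+\infty$ at time $\tau_j$. We call this a restart. It singles out hidden states by their potency, yet it uses only analytic continuation and limits of the observable function $\Phi$.

Restarting all types gives a function $G(\tau_1,\dots,\tau_m)$, in which state $x$ starts at time $\max_{j\in P(x)}\tau_j$.

**Reading Off the Transitions.** Fix a set $P$ of types. Give them nearly equal restart times $\tau_j=\theta+\varepsilon\omega_j$, and give all other types larger times. Write $\omega_Q=\max_{j\in Q}\omega_j$. Then
$$G=G_0+\varepsilon G_1(\omega)+\varepsilon^2\log\frac1\varepsilon\sum_{\emptyset\ne Q'\subsetneq Q\subseteq P}W(Q,Q')\,(\omega_Q-\omega_{Q'})^2+O(\varepsilon^2).\tag{3}$$
The coefficient $W(Q,Q')$ is positive if $Q\to Q'$ is an edge and zero otherwise. Jumps within a potency class contribute no term to the sum. The functions $(\omega_Q-\omega_{Q'})^2$ are linearly independent, so each edge can be read off separately. The same logarithmic singularity aligns the unknown functions $\chi_j$ with one another.

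**The Number of Clones Needed.** A finite experiment cannot detect an arbitrarily weak route, so a sampling guarantee requires bounds. Call a model *$K$-regular* if:

1. The rates extend holomorphically to the complex $1/K$-neighborhood of $[0,1]$, with norms at most $K$.
2. $K_0\le K$, and $\beta_t(x)$, $c_j$, and $t_0$ are at least $1/K$.
3. Each of $N(x,\{j\})$, $\bar\nu(\{j\})$, and $F(P,Q)$ is either zero or at least $1/K$.

These conditions do not bound the size or dimension of $S$. Below, $\|\cdot\|_2$ is the norm of $L^2([0,1]^m)$.

**Theorem 2.** *For every $m$ and $K$ there is $\gamma>0$ such that any two $K$-regular models with different maps satisfy $\|\Phi-\tilde\Phi\|_2\ge\gamma$. Consequently, one estimator recovers the map of every $K$-regular model, with probability at least $1-\alpha$, from*
$$n\ge36\,\gamma^{-2}\max\{1,\log(1/\alpha)\}$$
*independent nonempty clones.*

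The estimator fits a $K$-regular model to the empirical generating function and reports its map. The constant $\gamma$ comes from compactness, and we have no explicit bound for it.

**Limits of Clonal Moments.** Without quantitative bounds, the full clone law in Theorem 1 cannot be replaced by covariances, or by moments of any fixed order. Call a map *rooted* if $[m]$ is one of its vertices.

**Theorem 3.** *Fix $m\ge2$ and $d\ge1$. There is a single list of values for the mixed moments of the clone law, through order $d$, that is compatible with every rooted differentiation map. For each map, the list is attained by a model with finitely many states, constant rates, and synchronous labeling.*

In particular, one normalized covariance matrix is compatible with every rooted tree and every rooted convergent network. This does not conflict with ref. 2, whose tree guarantee excludes hidden priming.

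## Discussion

Within the model studied here, convergent routes, self-renewal, asynchronous labeling, and hidden continuous variation do not erase the differentiation map from clonal data. The map can be identified without first identifying the hidden states or their rates. Theorem 3 shows that methods based on a fixed order of correlation must rely on further assumptions about the progenitors.

Some form of (A1) is necessary for hidden states. Consider a founder that never divides and jumps to types 1 and 2 at rate one each. It produces the same clones as an equal mixture of two nondividing unipotent founders that each commit at rate two.

We do not know whether division of the counted types is necessary. Our proof needs it to create the pole in Eq. 2. For a lineage that ends in postmitotic cells, the theorem applies if one counts a last, homogeneous, cycling compartment and treats cell-cycle exit as death.

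The model also excludes strictly asymmetric division, interactions between cells, and diffusive motion of the hidden state. It therefore does not contain every offspring law allowed in ref. 2. Finally, analytic continuation is numerically unstable, and we do not provide an efficient algorithm. An explicit bound on $\gamma$ and a practical estimator are the natural next problems.

## Materials and Methods

This study is theoretical. Recovering a hidden architecture from complex singularities has a precedent in Fefferman's work on neural networks (11). Eq. 1 is also the cumulant equation of a superprocess with quadratic branching. Solutions starting from infinity are standard in that theory, and Eq. S5 below is a differential-equation form of a Lévy–Khintchine bound (12). We prove the versions needed here. Theorem 2 uses a Banach-algebra ultraproduct (13) and the bounded-differences inequality (14). Theorem 3 uses a standard fact about convex sets (15).

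## SI Appendix

Equations are solved in the Banach space of bounded measurable functions, and $O(\cdot)$ refers to the supremum norm. "Earlier" and "later" refer to increasing $t$, the direction in which Eq. 1 is solved. For $E\subseteq S$, the restriction of $A$ to $E$ is $A^E$.

### S1. Preliminaries

**(a) Positivity.** Consider $d'=gd+A_td+f$, where $g$ is a real multiplication coefficient with $\int\|g\|\,dt<\infty$. By (A1)–(A3), $A_t$ lies between two positive multiples of $k$. Expanding the propagator in powers of $A$ gives
$$C^{-1}e^{(t-s)k/C}\le U(t,s)\le Ce^{Ck}.$$
Thus nonnegative data and input give nonnegative solutions. For $t>s$, the measures $U(t,s)(x,\cdot)$ and $N(x,\cdot)$ have the same null sets.

Applying positivity to a difference gives the comparison principle for real subsolutions and supersolutions of Eq. 1. The same statements hold on a subset $E$ with the kernels restricted.

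**(b) Complex data.** If $y$ solves Eq. 1, then $\operatorname{Re}y$ is a supersolution, because
$$-\operatorname{Re}(y^2)=-(\operatorname{Re}y)^2+(\operatorname{Im}y)^2.$$
Also $|y|'\le(a-\operatorname{Re}y)|y|+A|y|$, so $y$ cannot blow up while its real part is bounded below.

Choose $C_0$ large and then $\eta>0$ small, so that $-\eta'e^{C_0t}$ is a subsolution on $[0,1]$ whenever $0\le\eta'\le\eta$. Call bounded data at time $t$ *safe* if $\inf\operatorname{Re}y>-\eta e^{C_0t}$. Safe data give a solution that exists and remains safe up to time 1.

**(c) Starting from infinity.** On a set $E$, consider
$$y'=-y^2+Ly+f,\qquad L=a+A^E,$$
with bounded continuous input $f$. Substitute $y=1/\sigma+z$, where $\sigma=t-\tau$. For bounded $z$, the equation is equivalent to
$$z(\tau+\sigma)=\int_0^1r\,(L\mathbf 1)(\tau+r\sigma)\,dr+\sigma\int_0^1r^2\,(Lz-z^2+f)(\tau+r\sigma)\,dr.$$
For small $\sigma$ the right side is a contraction. We call the resulting $y$ the *entrance solution* $Y_\tau$. It depends holomorphically on $f$, and also on $\tau$ when $f$ is analytic near $\tau$.

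For analytic $f\ge0$, comparison shows that $Y_\tau$ is nonnegative and increases with $\tau$. Let $Y^M$ be the solution with constant value $M$ at time $\tau$. For $\tau'<\tau$ and large $M$, we have $Y_{\tau'}\le Y^M\le Y_\tau$. Hence $Y^M\to Y_\tau$ as $M\to\infty$.

**(d) Restarted systems.** Let $R\subseteq[m]$. Choose $\tau_j\in(0,t_0)$ for $j\in R$ and $w_l\ge0$ for $l\notin R$. Set
$$\tau(x)=\max\{\tau_j:j\in P(x)\cap R\},\qquad\max\emptyset=0.$$
Almost no jump increases $\tau(x)$, so we can solve Eq. 1 successively on the level sets of $\tau(\cdot)$. On level zero, use the original initial condition. On each positive level, use the entrance solution, with input from the earlier levels. Define $\Phi_R=\int y\,d\mu$. Then $\Phi_\emptyset=\Phi$, and we set $G=\Phi_{[m]}$.

Fix $t_1<t_0$ that is not a restart time. Regard $\Phi_R$ as a function of the values at $t_1$ on the states already started. By (b) and (c), this function is holomorphic on safe data.

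It is also continuous under bounded pointwise convergence of safe data. To see this, let $\Delta$ be the difference of two solutions, extended by zero on states not yet started. On a level that starts at $\tau>t_1$,
$$\big((t-\tau)^2\Delta\big)'=(t-\tau)^2\big[(a-z-\hat z)\Delta+A\Delta\big],\tag{S1}$$
with zero initial value. Here $z,\hat z$ are the bounded parts of the two solutions. On the other levels, $\Delta$ satisfies a linear equation with bounded coefficients. Integrating and iterating gives, for bounded sets of safe data,
$$|\Delta(t)|\le Ce^{Ck}|\Delta(t_1)|.\tag{S2}$$
Dominated convergence proves the continuity.

### S2. Winding produces a restart

**Lemma 1.** *Let $j\notin R$. Fix the restart times in $R$ and the values $w_l\ge0$ for $l\notin R\cup\{j\}$. For $\zeta<0$, let $\varphi(\zeta)$ be $\Phi_R$ evaluated at $w_j=-1/\zeta$. There is $\zeta_0>0$ with the following properties.*

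*For each $n\ge1$, $\varphi$ continues analytically clockwise through the angle $\lambda=(2n+1)\pi$ along every sufficiently small circle about zero, and then along all of $(0,\zeta_0)$. The resulting function $\varphi_n$ satisfies*
$$\lim_{n\to\infty}\varphi_n(\zeta)=\Phi_{R\cup\{j\}}\quad\text{with }\tau_j=\chi_j^{-1}(\zeta).$$

The radius of the circle may depend on $n$, but $\zeta_0$ does not.

*Proof.* Since $\chi_j(0)=0$ and $\chi_j'(0)>0$, we may use $\tau=\chi_j^{-1}(\zeta)$ as the local coordinate. Fix $t_1>0$ smaller than $t_0$ and all restart times in $R$. Let
$$E=\{x\ne j:\ j\in P(x),\ P(x)\cap R=\emptyset\}.$$
Up to time $t_1$, only the states in $E\cup\{j\}$ depend on $\tau$. The other started states have fixed nonnegative analytic solutions.

By Eq. 2, the equation on $E$ is
$$y'=\frac b{t-\tau}-y^2+Ly+f(t,\tau),\qquad b(x)=A_\tau(x,\{j\}),$$
where $f$ is holomorphic near $(0,0)$. Let $\ell=\log\frac{t-\tau}{-\tau}$, continued from $\ell(0)=0$ along the path of integration. Writing $y=b\ell+v$ gives
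$$v'=-(v+b\ell)^2+L(v+b\ell)+f,\qquad v(0)=0.\tag{S3}$$

*Step 1: continuation around zero.* Write $-\tau=\rho e^{\mathrm i\psi}$ with $|\psi|\le\lambda+\pi$. Integrate along the arc $t=\tau+\rho e^{\mathrm i\vartheta}$, with $\vartheta$ running from $\psi$ to $0$. Then follow the straight segment from $\tau+\rho$ to $3\rho$.

This path has length $O_n(\rho)$, and $\ell=O_n(1)$ on it. For small $\rho$, Eq. S3 therefore has a solution along the path, with $v=O_n(\rho)$. At the endpoint, $\operatorname{Re}\ell\ge\log2$, while $b=A_0(\cdot,\{j\})+O(\rho)$. Hence $\operatorname{Re}y(3\rho)\ge-O_n(\rho)$ on $E$. Also $\operatorname{Re}y(3\rho,j)>0$.

These data are safe, so we can continue along real time and evaluate $\Phi_R$. A small change in $\tau$ can be handled on the same path, so the result is holomorphic in $\tau$. For $\psi=0$ the path is real and the result is $\varphi$.

*Step 2: continuation along the positive axis.* Now let $\tau>0$ be small, independently of $n$, and put $\ell_0=\log(|t-\tau|/\tau)$. Since
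$$\int_0^{2\tau}(1+|\ell_0|)^2dt=O(\tau),$$
Picard iteration solves Eq. S3 on $[0,2\tau]$ with $\ell_0$ in place of $\ell$. The solution $v^0$ is real, continuous, and $O(\tau)$. Put $y^0=b\ell_0+v^0$. Choose $\zeta_0$ so that $\|v^0\|<\min(1,\eta)$ and $2\tau<t_1$ whenever $0<\zeta<\zeta_0$.

Integrate along the real axis to $\tau-r$, then counterclockwise through the angle $\lambda$ on $|t-\tau|=r$, and then along the real axis again. For sufficiently small $r$, the arc changes $v$ by $O_{n,\tau}(r\log^2r)$. The solution exists throughout the corresponding sector of the logarithmic cover, so the result does not depend on $r$. When $\tau$ is small in terms of $n$, we may take $r=\tau$. This is the path of Step 1 with $\psi=-\lambda$.

Letting $r\to0$ shows that the continued solution $y_n$ satisfies
$$y_n-b\ell_0\longrightarrow v^0(\tau)+\mathrm i\lambda b\qquad(t\downarrow\tau).$$
The coefficients in the comparison of $\operatorname{Re}y_n$ with $y^0$ are integrable at $\tau$. Thus (a) and (b) give $\operatorname{Re}y_n\ge y^0$ and existence on $(\tau,2\tau]$. Since $\ell_0(2\tau)=0$, the data at $2\tau$ are safe for every $n$. The construction is locally holomorphic in $\tau$, again by keeping the path fixed. This defines $\varphi_n$ on $(0,\zeta_0)$.

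*Step 3: real parts become large throughout $E$.* Fix $\tau$. On $(\tau,2\tau]$, put
$$\xi_n=\operatorname{Re}y_n-b\ell_0+2\ge1,\qquad q_n=\operatorname{Im}y_n.$$
They satisfy
$$\xi_n'=-\xi_n^2+g_n\xi_n+q_n^2+A^E\xi_n,\qquad q_n'=(a-2\operatorname{Re}y_n)q_n+A^Eq_n.$$
Here $|g_n|\le C(1+|\ell_0|)^2$ uniformly in $n$. We have used $\xi_n\ge1$ to absorb additive terms into $g_n\xi_n$. Since $q_n(\tau+)=\lambda b\ge0$, we have $q_n\ge0$.

The first equation gives $(1/\xi_n)'\le1+|g_n|/\xi_n$. By Gronwall's inequality,
$$\frac1{\xi_n(t,x)}\le C_1\Big(\frac1{\xi_n(t',x)}+t-\tau\Big)\qquad(\tau<t'\le t\le2\tau),$$
with $C_1$ independent of $n$ and $x$. We claim that
$$\liminf_{n\to\infty}\xi_n(t,x)\ge\frac1{C_1(t-\tau)}\qquad(x\in E,\ \tau<t\le2\tau).\tag{S4}$$

It suffices to show that $\sup_{(\tau,t]}\xi_n(\cdot,x)\to\infty$. Suppose this supremum is bounded along a subsequence. Integrating the equation for $\xi_n$ then shows that
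$$\int_\tau^t\big(q_n^2+A^E\xi_n\big)(r,x)\,dr$$
is bounded along that subsequence. We obtain a contradiction by induction on the least $d$ with $k^d(x,\{j\})>0$.

If $d=1$, then $b(x)>0$. Since $\operatorname{Re}y_n(\cdot,x)$ is bounded above, the equation for $q_n$ gives $q_n(r,x)\ge c\lambda b(x)$, with $c>0$ independent of $n$. The integral therefore diverges.

If $d>1$, then $k(x,\cdot)$ gives positive mass to states of $E$ at smaller distance from $j$. Eq. S4 holds at those states. Fatou's lemma and $\int_\tau^t dr/(r-\tau)=\infty$ again make the integral diverge. This proves Eq. S4.

*Step 4: convergence.* Work on $E^+=E\cup\{j\}$, whose input is real, nonnegative, and independent of $\tau$. Let $Y_s$ be its entrance solution at time $s$. If $s>\tau$ and $u$ is a real solution on $[s,t_1]$ with $u(s)\le\operatorname{Re}y_n(s)$, then
$$|Y_s-y_n|\le Y_s-u\quad\text{on }(s,t_1].\tag{S5}$$

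To prove this, let $Y^M$ have constant value $M$ at $s$. Both $d=Y^M-y_n$ and $\bar d=Y^M-u$ solve
$$d'=(a-2Y^M)d+d^2+A^{E^+}d.$$
Hence $|d|$ is a subsolution of the equation solved by $\bar d$. If $\inf(\operatorname{Re}y_n(s)-u(s))>0$, then $|d(s)|\le\bar d(s)$ for large $M$, and comparison gives $|d|\le\bar d$. Let $M\to\infty$. The strict gap is then removed by continuous dependence on $u(s)$.

Fix $\tau'\in(0,\tau)$, and let $M'\ge1$ bound $Y_{\tau'}$ on $[\tau,2\tau]$. By Eqs. S4 and 2, every $s>\tau$ sufficiently close to $\tau$ satisfies
$$\liminf_n\operatorname{Re}y_n(s,x)>M'\qquad\text{for all }x\in E^+.$$
Apply Eq. S5 to the solution $u_n$ with data $\min(\operatorname{Re}y_n(s),M')$ on $E$ and $y(s,j)$ at $j$. On $E$ these data lie above $y^0(s)$, so $u_n$ exists up to $t_1$ and is bounded uniformly in $n$. The data converge boundedly and pointwise to a function that is at least $Y_{\tau'}(s)$. The difference estimate in (d) and comparison now give, pointwise,
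$$\limsup_n|Y_s-y_n|(t_1)\le(Y_s-Y_{\tau'})(t_1).$$

Let $s\downarrow\tau$ and then $\tau'\uparrow\tau$. We obtain $y_n(t_1)\to Y_\tau(t_1)$ pointwise. The convergence is bounded, by Eq. S5 with one fixed $s$. The continuity in (d) completes the proof. ∎

Now take two models, marking the second with tildes. Choose $\zeta_*>0$ so that all $\chi_j^{-1}$ and $\tilde\chi_j^{-1}$ are defined on $[0,\zeta_*]$, with values below $\min(t_0,\tilde t_0)$. Call $(\zeta_j)_{j\in R}\in(0,\zeta_*)^R$ *concordant* if the times $\tau_j=\chi_j^{-1}(\zeta_j)$ and $\tilde\tau_j=\tilde\chi_j^{-1}(\zeta_j)$ put $R$ in the same strict order. Any order can be made concordant by choosing each $\zeta_j$ much smaller than the next.

**Lemma 2.** *If the clone laws agree, then $\Phi_R=\tilde\Phi_R$ for every $R$, every concordant choice of times, and all $w_l\ge0$ with $l\notin R$.*

*Proof.* For $R=\emptyset$, both sides are analytic on $[0,\infty)^m$ and agree on $[0,1]^m$.

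Otherwise, let $j\in R$ have the smallest time. By induction, $\Phi_{R\setminus\{j\}}=\tilde\Phi_{R\setminus\{j\}}$ for every $w_j\ge0$. Their continuations in Lemma 1 agree, and so do the limits. This proves the identity for sufficiently small $\zeta_j$. By (c) and (d), both sides are analytic in $\zeta_j$ on the interval where $j$ remains first in both models. The identity extends to that interval. ∎

### S3. The logarithmic term

**Lemma 3.** *Fix a nonempty $J\subseteq[m]$, a time $\theta\in(0,t_0)$, and restart times $\tau_l\ne\theta$ for $l\notin J$. For $j\in J$, set $\tau_j=\theta+\varepsilon\omega_j$. Let $E$ be the set of states restarted at $\theta$ when $\varepsilon=0$. For $x\in E$, put*
$$\omega(x)=\max_{j\in P(x)\cap J}\omega_j,\qquad\Gamma(x)=\int_EA_\theta(x,dx')\,\big(\omega(x)-\omega(x')\big)^2.$$
*There is a finite positive measure $h$ on $E$, independent of $\omega$ and with the same null sets as $\bar\nu|_E$, such that*
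$$G=G\big|_{\varepsilon=0}+\varepsilon\int\omega\,dh+\varepsilon^2\log\frac1\varepsilon\int\Gamma\,dh+O(\varepsilon^2)$$
*as $\varepsilon\downarrow0$, uniformly for $\omega$ in bounded subsets of $[0,\infty)^J$.*

*Proof.* Rescaling $\varepsilon$, we may assume $0\le\omega_j\le1$. For small $\varepsilon$, a state $x\in E$ starts at $\tau(x)=\theta+\varepsilon\omega(x)$. The input $f$ from earlier levels is analytic near $\theta$ and does not depend on $\varepsilon$.

Write $y=1/(t-\tau(x))+z$. Then
$$z(t,x)=\int_{\tau(x)}^t\Big(\frac{r-\tau(x)}{t-\tau(x)}\Big)^2(Ly-z^2+f)(r,x)\,dr.$$
Let $Z(t)$ be the supremum of $|z|$ up to time $t$, over the states of $E$ already started. Jumps do not increase $\tau(\cdot)$, so $|Ly|(r,x)\le C/(r-\tau(x))+CZ(r)$. It follows that
$$Z(t)\le C+C(t-\theta)(1+Z(t))^2.$$
Each level starts with $|z|\le C$. A continuity argument therefore bounds $Z$, uniformly in $\varepsilon$ and $\omega$, up to a fixed time $t_1>\theta$. Take $t_1$ close to $\theta$, before $t_0$ and before the later restarts outside $J$.

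Put $u=1/y$. We have shown that $u=t-\tau(x)+O((t-\tau(x))^2)$. Once all of $E$ has started,
$$u'=1-H(t,u),\qquad H(t,u)=au+u^2\big(A^E(1/u)+f\big).$$
Let $\bar u$ be the solution for $\varepsilon=0$, and put $D=\bar u-u$ and $\sigma=t-\theta$.

For $2\varepsilon\le\sigma\le t_1-\theta$, both $u$ and $\bar u$ lie between $\sigma/4$ and $2\sigma$. In that range, the first derivative of $H$ in $u$ is $O(1)$ and the third is $O(\sigma^{-2})$. Since $D(\theta+2\varepsilon)=\varepsilon\omega+O(\varepsilon^2)$, Gronwall's inequality gives
$$D=\varepsilon\omega+O(\varepsilon\sigma).$$

The quadratic term in the Taylor expansion of $H(t,\bar u-D)$ is
$$\int_E\frac{A_t(x,dx')}{\bar u(x')}\Big(D(x)-\frac{\bar u(x)}{\bar u(x')}D(x')\Big)^2+fD^2=\frac{\varepsilon^2\Gamma(x)}\sigma+O(\varepsilon^2),$$
where we used $\bar u=\sigma+O(\sigma^2)$. Hence
$$D'=B_tD+\frac{\varepsilon^2\Gamma}\sigma+O\Big(\varepsilon^2+\frac{\varepsilon^3}{\sigma^2}\Big).$$
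Here $B_t=-\partial_uH(t,\bar u)$ is a bounded multiplication operator plus the positive kernel $A^E_t(x,dx')\,\bar u(x)^2/\bar u(x')^2$. It stays bounded as $t\downarrow\theta$, so its propagator satisfies $V(t_1,t)=V(t_1,\theta)+O(\sigma)$. Variation of constants yields
$$D(t_1)=V(t_1,\theta)\Big[\varepsilon\omega+\varepsilon^2\log\frac1\varepsilon\,\Gamma\Big]+O(\varepsilon^2).$$

By (d), $G$ is a holomorphic function of $u(t_1)$. This proves the expansion, where $h(E')$ is the first-order response of $G$ to the displacement $D(\theta)=\mathbf 1_{E'}$.

It remains to identify $h$. At $t_1$, the displacement changes $y$ by $V(t_1,\theta)\mathbf 1_{E'}/\bar u^2$. The subsequent linearized equations, including the linearization of Eq. S1, have propagators given by positive kernels. Thus $h$ is a finite positive measure.

Eq. S2 gives $h(E')\le C\nu e^{Ck}(E')$, which vanishes if $\bar\nu(E')=0$. Conversely, take $t_2<t_0$ after $t_1$ and after the last restart. At $t_2$ the linearized solution is at least a positive multiple of $\mathbf 1_{E'}$. The lower bound in (a), applied from $t_2$, then gives $h(E')>0$ whenever $\bar\nu(E')>0$. ∎

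### S4. Proof of Theorem 1

Suppose the clone laws agree. The maps $\phi_j=\tilde\chi_j^{-1}\circ\chi_j$ convert restart times in the first model to those in the second. Near zero they are analytic with positive derivative, and they fix zero.

*Types with a common progenitor have the same conversion.* Suppose a vertex $P$ of the first map contains $j$ and $l$. Assume, for a contradiction, that $\phi_l(\theta)<\phi_j(\theta)$ for some small $\theta>0$.

Set $\tau_l=\theta$ and $\tau_j=\theta+\varepsilon$, and give the other types much smaller concordant times. Lemma 2 gives $G=\tilde G$ for small $\varepsilon>0$. In the second model, the time of $j$ stays strictly largest at $\varepsilon=0$. So $\tilde G$ is analytic in $\varepsilon$ there, by (c).

Apply Lemma 3 to the first model with $J=\{j,l\}$, $\omega_j=1$, and $\omega_l=0$. A path from $S_P$ to $l$ must jump from a state whose potency contains $j$ to one whose potency contains $l$ but not $j$. Such paths have positive weight, and $\bar\nu k^n$ is absolutely continuous with respect to $\bar\nu$. Hence $\Gamma>0$ on a set of positive $\bar\nu$-measure.

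The coefficient of $\varepsilon^2\log(1/\varepsilon)$ is therefore positive, which contradicts analyticity. Exchanging $j$ and $l$ shows that $\phi_j=\phi_l$ near zero. Exchanging the models gives the same conclusion for a vertex of the second map.

*The logarithmic coefficients agree.* Let $P$ be a vertex of either map with $|P|\ge2$, and let $\phi$ be the common conversion on $P$. Fix concordant times outside $P$, and then choose $\theta$ much smaller than all of them. If the entries of $\omega\in(0,1)^P$ are distinct, adding the times $\tau_j=\theta+\varepsilon\omega_j$ gives a concordant choice for small $\varepsilon$.

In Lemma 3 with $J=P$, the set $E$ is the union of the $S_Q$ with $\emptyset\ne Q\subseteq P$. We obtain Eq. 3 with
$$W(Q,Q')=\int_{S_Q}h(dx)\,A_\theta(x,S_{Q'}).$$
This is positive exactly when $F(Q,Q')>0$.

In the second model, the times are $\phi(\theta)+\varepsilon(\phi'(\theta)\omega_j+O(\varepsilon))$. Lemma 3 is uniform in the direction, so comparing logarithmic terms gives
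$$\sum_{\emptyset\ne Q'\subsetneq Q\subseteq P}c(Q,Q')\,(\omega_Q-\omega_{Q'})^2=0,\qquad c=W-\phi'(\theta)^2\,\tilde W.$$

*Every coefficient $c$ vanishes.* If not, choose a pair with $c(Q,Q')\ne0$ that is minimal under inclusion in both coordinates. Pick $j\in Q\setminus Q'$ and $l\in Q'$. Order the entries of $\omega$ increasingly as follows: first $Q'$, ending with $l$; then $Q\setminus Q'$, ending with $j$; then the rest of $P$.

On this open set the sum is a quadratic polynomial. A pair $(Q_1,Q_1')$ contributes to $\omega_j\omega_l$ only if the last element of $Q_1$ is $j$ and the last element of $Q_1'$ is $l$. This forces $Q_1\subseteq Q$ and $Q_1'\subseteq Q'$. By minimality, the coefficient of $\omega_j\omega_l$ is $-2c(Q,Q')\ne0$, a contradiction.

Thus the two maps have the same edges out of $P$. Every edge starts at such a vertex, and every vertex is a singleton or the start of an edge. The maps are equal. ∎

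### S5. Proof of Theorem 2

The limit model below can have infinitely many states even when every model in the sequence is finite. The proof therefore needs Theorem 1 for general state spaces.

**Lemma 4.** *Let $M_n$ be $K$-regular models with a common map, and let $\mathcal U$ be a nonprincipal ultrafilter. There is a model with that map whose generating function is the uniform limit of $\Phi_n$ on $[0,1]^m$ along $\mathcal U$.*

*Proof.* Take the uniformly bounded sequences $(f_n)$ of measurable functions on the state spaces of the $M_n$. Identify two sequences when $\lim_{\mathcal U}\|f_n-g_n\|=0$. The quotient is a commutative unital $C^*$-algebra. By Gelfand's theorem it is $C(\Omega)$ for a compact Hausdorff space $\Omega$, which we give the Baire $\sigma$-algebra.

The indicators of terminal type $j$ define a minimal nonzero idempotent, and hence an isolated point of $\Omega$. We call this point $j$. The division and death rates define elements of $C(\Omega)$. The jump kernels define positive operators on $C(\Omega)$, and hence kernels by the Riesz representation theorem. The capture probabilities converge along $\mathcal U$.

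The inequalities in (A1) and (A3) pass to the limit, as does the absence of jumps from terminal types. Uniform Cauchy estimates preserve analyticity in $t$.

For a finite sum $\sum_r\psi_r(t)f_r$ with continuous $\psi_r$, define its integral to be
$$\lim_{\mathcal U}\int\sum_r\psi_r(t)f_{r,n}(x)\,\pi_n(dt,dx).$$
This is a positive unital functional on a dense subspace of $C([1/K,1]\times\Omega)$. It defines the founder law $\pi$. Piecewise linear interpolation extends the formula to families that are uniformly Lipschitz in $t$.

The indicators of $\{x:j\in P_n(x)\}$ define a closed and open subset of $\Omega$. By regularity, the limit $N(\cdot,\{j\})$ is at least $1/K$ on this subset and zero outside it. The potency classes therefore pass to the limit. So do the numbers $\bar\nu(\{j\})$ and $F(P,Q)$, each of which is either always zero or always at least $1/K$. The limit thus satisfies (A4) and has the same map.

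For $w\in[0,1]^m$, the solutions $p_n$ of the backward equations have uniformly bounded second time derivatives. Their class in $C(\Omega)$ therefore solves the limiting backward equation, and $\int p_n\,d\pi_n\to\int p\,d\pi$ along $\mathcal U$. These functions are uniformly Lipschitz in $w$, because $\mathbb EX_j\le e^K$. So the convergence is uniform.

At $w=(1,\dots,1)$ the limit is $\Pr(X\ne0)$, which is positive by (A4). Dividing by this value proves the lemma. ∎

Suppose no $\gamma$ exists. There are finitely many possible maps, so we can find two sequences of $K$-regular models, with two fixed different maps, such that $\|\Phi_n-\tilde\Phi_n\|_2\to0$. Lemma 4 gives two models with different maps and the same clone law. This contradicts Theorem 1.

For the sampling statement, let $\hat\Phi$ be the average of $1-\prod_j(1-w_j)^{X_j}$ over the $n$ clones. Each summand takes values in $[0,1]$. Hence $\mathbb E\|\hat\Phi-\Phi\|_2\le n^{-1/2}$, and changing one clone changes this norm by at most $1/n$. The bounded-differences inequality (14) gives
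$$\Pr\big(\|\hat\Phi-\Phi\|_2>n^{-1/2}+r\big)\le e^{-2nr^2}.$$
Take $r=\gamma/6$. With probability at least $1-\alpha$, the true model is within $\gamma/3$ of $\hat\Phi$. Any $K$-regular model within $\gamma/3$ of $\hat\Phi$ is then within $2\gamma/3$ of the truth, and so has the correct map. ∎

### S6. Proof of Theorem 3

Consider finite models with constant rates, labeling at $t=1$, $\beta=1$, $\delta=0$, and $c_j=1$. To each such model, associate the vector consisting of $\Pr(X\ne0)$ and the unconditioned mixed moments of orders $1,\dots,d$.

For a rooted map $\mathcal G$, let $\mathcal C_{\mathcal G}$ be the set of vectors attained by models with that map. This set is nonempty. Indeed, let $M_{\mathcal G}$ have one state per vertex, with singletons as terminal types, unit jump rates on edges, and uniformly distributed founders. Its map is $\mathcal G$. The set is also convex, since we can take the disjoint union of the hidden states of two models and mix their founder laws.

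We show that all the sets $\mathcal C_{\mathcal G}$ have the same closure. Let $M$ be any model in the class. For a large number $\Lambda$, join $M$ to $M_{\mathcal G}$ along the terminal types and make four changes.

1. Let every hidden state of $M$ jump at rate $1/\Lambda$ to the state $[m]$ of $M_{\mathcal G}$. All these hidden states now have potency $[m]$.
2. For each $j$, choose a path from $[m]$ to $\{j\}$ in $\mathcal G$, and add copies of its nonterminal states. Each copy keeps its original's unit-rate jumps into $M_{\mathcal G}$. It also jumps at rate $\Lambda$ to the next copy, or to $j$ if it is last.
3. Redirect each jump from a hidden state of $M$ into $j$ to the first state of this copied path.
4. Use the founder law of $M$ with probability $1-1/\Lambda$, and that of $M_{\mathcal G}$ otherwise.

The resulting model has map $\mathcal G$. The total population is a rate-one Yule process, so it is finite up to harvest and has moments of all orders. As $\Lambda\to\infty$, the probability of using a slow jump or an added founder tends to zero. Each copied path is crossed in a time tending to zero, with no intervening event with probability tending to one.

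The counts therefore converge in law to those of $M$, and the Yule bound gives convergence of moments. Thus the vector of $M$ lies in the closure of $\mathcal C_{\mathcal G}$, for every rooted $\mathcal G$.

A nonempty convex subset of a finite-dimensional space has nonempty relative interior, equal to the relative interior of its closure (ref. 15, Theorems 6.2 and 6.3). The sets $\mathcal C_{\mathcal G}$ therefore share a point. Dividing its moment coordinates by its coordinate $\Pr(X\ne0)$ gives the required list. ∎
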